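\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\LH}{\mathcal{L}_{\mathcal{H}}}
\newcommand{\muH}{\underline{\mu}(\mathcal{L}_{\mathcal{H}})}
\newcommand{\view}{\mathsf{View}_{\mathcal{C}}}
\newcommand{\KL}{\mathsf{D}_{KL}}
\newcommand{\FS}{\textsf{FS}}
\newcommand{\DGD}{\textsf{DGD}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Statistical Privacy in\\ Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

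\begin{abstract}
We give a short proof of the theorem of Gupta, Gade, Chopra and Vaidya that zero-sum Gaussian masking keeps the affine coefficients of agents' costs statistically private whenever the corrupted agents do not form a vertex cut. A change in the honest agents' coefficients is cancelled exactly by one fixed translation of the random vectors they exchange. The privacy loss is therefore at most the divergence between two spherical Gaussians. This gives the theorem with its optimal constant, without computing the distribution of the masks or of the adversary's view.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} distributed optimization, $n$ agents in a peer-to-peer network hold convex costs $h_i:\R^m\to\R$ and cooperate to find
\begin{equation}
x^*\in\underset{x\in\mathcal{X}}{\arg\min}\ \sum_{i=1}^n h_i(x), \label{eqn:opt}
\end{equation}
where $\mathcal{X}$ is convex and compact. The messages of a standard method, such as Distributed Gradient Descent (\DGD)~\cite{nedic}, can expose the costs to a {\em passive} adversary, which obeys the protocol but pools the observations of the agents it controls~\cite{gade}.

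The Function Sharing (\FS) protocol of Gade and Vaidya~\cite{gade} counters this by first adding to the costs random masks that sum to zero. For Gaussian masks, Gupta, Gade, Chopra and Vaidya~\cite[Theorem~1]{source} bounded the Kullback-Leibler (KL) divergence between the adversary's views of two inputs in terms of the algebraic connectivity of the honest agents' graph. The same bound appears in an earlier preprint of Gupta and Chopra~\cite{guptachopra}.

These are the two proofs of the theorem known to us, and they follow the same route. They identify the masks as a degenerate Gaussian with Laplacian covariance and write down its density on a hyperplane. They then integrate the log-likelihood ratio in each coordinate and recombine the coordinates. Finally, an independence argument separates out the randomness seen by the corrupted agents.

Gaussian masks that cancel in pairs have also been studied under differential privacy. Sabater, Bellet and Ramon~\cite{sabater} bound the privacy loss by spreading the difference between two inputs over the honest graph, and obtain explicit bounds from spanning trees. Allouah et al.~\cite{allouah} subtract the noise known to the adversary and invert the covariance of the remainder, which gives a R\'enyi bound involving the algebraic connectivity. Both protocols add a second, non-cancelling noise, and their bounds become infinite without it. They therefore do not state the guarantee of~\cite{source}.

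\vspace{0.3em}
\noindent{\bf\em Summary of Our Contributions:} We prove \cite[Theorem~1]{source} in full by comparing the independent random vectors that the agents draw, instead of the correlated masks built from them. The proof consists of one linear system, one summation by parts, and the data-processing inequality. It needs no covariance calculation, degenerate density or factorization of the view. The corrupted agents are handled simply by leaving their links untouched.

The ingredients have precedents. Gade and Vaidya~\cite[Theorem~3]{gade} altered the randomness on honest links so that two inputs produce the same execution, without bounding a divergence. Paying for such an alteration of Gaussian noise by its squared length is the idea behind~\cite{sabater}, which is the closest earlier argument. More generally, aligning the randomness of two executions is a standard technique in differential privacy~\cite{zhang}. The alteration we use is the classical electrical current~\cite{doyle}. Our contribution is only the short proof that results from combining these ideas.

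\section{Problem Setup}
\label{sec:setup}

We use the model of~\cite{source}. The adversary controls a set $\cC$ of the agents $\cV=\{1,\ldots,n\}$, and the agents in $\cH=\cV\setminus\cC$ are {\em honest}.

\begin{definition}
The adversary's {\em view} of an execution is everything that the agents in $\cC$ hold, send or receive in it.
\end{definition}

Additive constants play no role in~\eqref{eqn:opt}, so we drop them and write
\[ h_i(x)=\alpha_i^Tx+h_i^\dagger(x). \]
The non-affine parts $h_i^\dagger$ are fixed and may be known to the adversary. The private input is $A=[\alpha_1,\ldots,\alpha_n]\in\R^{m\times n}$, and $\view(A)$ is the distribution of the view on this input.

For probability measures $Q$ and $Q_0$ with the same null sets, let
\[ \KL(Q,Q_0)=\int\log\frac{dQ}{dQ_0}\,dQ. \]
For a vector, a matrix or an array of vectors, $\norm{\cdot}^2$ is the sum of the squares of all its entries.

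\begin{definition}[\cite{source}]
\label{def:priv}
Call two inputs $A=[\alpha_1,\ldots,\alpha_n]$ and $B=[\beta_1,\ldots,\beta_n]$ {\em compatible} if
\begin{equation}
\alpha_i=\beta_i\ \text{ for all } i\in\cC,\qquad \sum_{i\in\cH}(\alpha_i-\beta_i)=0. \label{eqn:compat}
\end{equation}
A protocol is {\em $(\cC,\epsilon)$-affine private} if, for all compatible $A$ and $B$, the distributions $\view(A)$ and $\view(B)$ have the same support and
\[ \KL\left(\view(A),\view(B)\right)\le\epsilon\norm{A-B}^2. \]
\end{definition}

If $|\cH|\le1$, compatible inputs are equal and there is nothing to prove. We assume $|\cH|\ge2$ from now on.

\section{Protocol and Privacy Guarantee}
\label{sec:protocol}

The network is a simple undirected graph $\cG=(\cV,\cE)$, and $\cN_i$ is the set of neighbors of $i$. An {\em edge array} $z=(z_{ij})$ assigns a vector in $\R^m$ to each {\em ordered} pair $(i,j)$ of neighbors. We regard it as a point of $\R^{2m|\cE|}$ and define the linear maps
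\begin{equation}
u_i(z)=\sum_{j\in\cN_i}(z_{ij}-z_{ji}),\qquad i\in\cV. \label{eqn:mask}
\end{equation}
Algorithm~\ref{alg:fs} states the protocol analyzed in~\cite{source}. Its random vectors form an edge array $r\sim N(0,\sigma^2I)$, whatever the input. Since $\sum_i u_i(r)=0$, masking leaves problem~\eqref{eqn:opt} unchanged.

\begin{algorithm}[t]
\caption{The \FS{} protocol, with parameter $\sigma>0$}
\label{alg:fs}
\begin{algorithmic}[1]
\Statex {\bf Phase 1:} {\em Masking}
\State Agent $i$ sends each $j\in\cN_i$ an independent random vector $r_{ij}\sim N(0,\sigma^2I_m)$.
\State Agent $i$ forms its {\em effective cost}
\[ \widetilde h_i(x)=h_i(x)+u_i(r)^Tx. \]
\Statex {\bf Phase 2:} {\em Optimization}
\State The agents run \DGD{} on $\widetilde h_1,\ldots,\widetilde h_n$.
\end{algorithmic}
\end{algorithm}

On input $A$, the corrupted agents know their own costs and the vectors sent over their own links. Everything in Phase~2 is determined by the effective costs. Hence the view is $\Phi(W(A,r))$, where
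\begin{equation}
\begin{split}
W(A,z)=\big(&(\alpha_i)_{i\in\cC},\ (z_{ij})_{i\in\cC\text{ or }j\in\cC},\\
&(\alpha_i+u_i(z))_{i\in\cV}\big)
\end{split}
\label{eqn:W}
\end{equation}
and $\Phi$ is a measurable map that does not depend on $A$. We allow any such $\Phi$. The identity map gives the worst case treated in~\cite{source}, in which the adversary learns all the effective costs.

\subsection{Privacy Guarantee}

Let $\cG_\cH$ be the subgraph induced by $\cH$. Its Laplacian $\LH$ acts on $v\in\R^{\cH}$ by
\[ (\LH v)_i=\sum_{j\in\cN_i\cap\cH}(v_i-v_j), \]
and $\muH$ denotes its second smallest eigenvalue. The set $\cC$ is a {\em vertex cut} if $\cG_\cH$ is disconnected.

\begin{theorem}[{\cite[Theorem~1]{source}}]
\label{thm:main}
Suppose that $\cC$ is not a vertex cut of $\cG$. Then Algorithm~\ref{alg:fs} is $(\cC,\epsilon)$-affine private for
\[ \epsilon=\frac{1}{4\sigma^2\muH}. \]
\end{theorem}

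The statement in~\cite{source} also assumes that the agents' coefficients are mutually independent. Definition~\ref{def:priv} compares two fixed inputs, and we do not need this assumption.

A graph with $(t+1)$-vertex connectivity has no vertex cut of size at most $t$, so \cite[Corollary~1]{source} follows at once.

\begin{corollary}
If $\cG$ has $(t+1)$-vertex connectivity, then Algorithm~\ref{alg:fs} is $(\cC,\epsilon)$-affine private for every $\cC$ with $|\cC|\le t$, where $\epsilon$ is the largest value of $1/(4\sigma^2\muH)$ over these sets.
\end{corollary}

\subsection{Privacy of Higher-Degree Polynomial Terms}

The proof below uses the costs only through~\eqref{eqn:W}, so it also covers the extension in \cite[Section~III-B]{source}. For univariate costs, let $\alpha_i\in\R^d$ list the coefficients of $\phi(x)=(x,\ldots,x^d)^T$ in $h_i$. Draw each $r_{ij}$ in $\R^d$ and mask $h_i$ with $u_i(r)^T\phi(x)$. The view is again a function of~\eqref{eqn:W}, so the same $\epsilon$ applies to all $d$ degrees jointly. The guarantee for a single degree $\ell$ is the case in which $A$ and $B$ differ only in row~$\ell$.

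\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We use two textbook facts.
\begin{itemize}
\item The Laplacian of a connected graph is symmetric and positive semidefinite, and its kernel consists of the constant vectors~\cite{godsil}. Thus, if $\cG_\cH$ is connected, $\LH$ is invertible on the zero-sum vectors, and the inverse has operator norm $1/\muH$.
\item {\em Data processing}~\cite{kl}: if $Q$ and $Q_0$ have the same null sets and $F$ is measurable, then\footnote{With $\lambda=dQ_0/dQ$, this is Jensen's inequality $\mathbb{E}_Q[-\log\mathbb{E}_Q(\lambda\mid F)]\le\mathbb{E}_Q[-\log\lambda]$. Equality holds if $\lambda$ is a function of $F$.}
\[ \KL(Q\circ F^{-1},Q_0\circ F^{-1})\le\KL(Q,Q_0). \]
\end{itemize}
The first lemma is the standard bound on the effect of translating Gaussian noise. The second constructs the translation.

\begin{lemma}
\label{lem:gauss}
Let $r\sim N(0,\sigma^2I)$, let $s$ be a fixed vector, and let $F$ be measurable. Then the distributions of $F(r+s)$ and $F(r)$ have the same support, and their KL-divergence is at most $\norm{s}^2/(2\sigma^2)$.
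\end{lemma}

\begin{IEEEproof}
The distributions $Q$ of $r+s$ and $Q_0$ of $r$ have positive densities, hence the same null sets. So do their images under $F$, which therefore have the same support. Moreover,
\begin{equation}
\log\frac{dQ}{dQ_0}(z)=\frac{2s^Tz-\norm{s}^2}{2\sigma^2}. \label{eqn:ratio}
\end{equation}
As $Q$ has mean $s$, this gives $\KL(Q,Q_0)=\norm{s}^2/(2\sigma^2)$. Now apply data processing.
\end{IEEEproof}

\begin{lemma}
\label{lem:shift}
If $\cG_\cH$ is connected and $A,B$ are compatible, then there is an edge array $s$ such that
\begin{enumerate}
\item[(a)] $s_{ij}=0$ whenever $i\in\cC$ or $j\in\cC$;
\item[(b)] $u_i(s)=\alpha_i-\beta_i$ for all $i\in\cV$;
\item[(c)] $\norm{s}^2\le\norm{A-B}^2/(2\muH)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The vectors $\alpha_i-\beta_i$, $i\in\cH$, sum to zero. Inverting $\LH$ in each coordinate gives $P=[p_i]_{i\in\cH}$ with $\norm{P}\le\norm{A-B}/\muH$ and
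\begin{equation}
\sum_{j\in\cN_i\cap\cH}(p_i-p_j)=\alpha_i-\beta_i,\qquad i\in\cH. \label{eqn:potential}
\end{equation}
Put $s_{ij}=(p_i-p_j)/2$ for honest neighbors $i,j$, and $s_{ij}=0$ otherwise. Then (a) holds. For $i\in\cH$, (b) is~\eqref{eqn:potential}, and for $i\in\cC$ both sides of (b) vanish. For (c), sum over ordered pairs of honest neighbors and collect the terms containing each $p_i$:
\[ \norm{s}^2=\frac12\sum_{(i,j)}(p_i-p_j)^Ts_{ij}=\frac12\sum_{i\in\cH}p_i^Tu_i(s). \]
By (b) and the Cauchy-Schwarz inequality, this is at most $\frac12\norm{P}\,\norm{A-B}$, which gives (c).
\end{IEEEproof}

\vspace{0.4em}
\noindent{\bf\em Proof of Theorem~\ref{thm:main}.} Let $A,B$ be compatible, and take $s$ from Lemma~\ref{lem:shift}. For every edge array $z$,
\[ W(A,z)=W(B,z+s). \]
Indeed, the three components in~\eqref{eqn:W} agree by~\eqref{eqn:compat}, (a) and (b), respectively. So, with $F(z)=\Phi(W(B,z))$, the view is $F(r+s)$ on input $A$ and $F(r)$ on input $B$. By Lemma~\ref{lem:gauss} and (c), the supports coincide and
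\[ \KL\left(\view(A),\view(B)\right)\le\frac{\norm{s}^2}{2\sigma^2}\le\frac{\norm{A-B}^2}{4\sigma^2\muH}. \]
This proves the theorem.\footnote{If Phase~2 uses random coins independent of $r$ and of the input, make them a second argument of $F$. The density ratio~\eqref{eqn:ratio}, and hence the proof, is unchanged.} \hfill$\blacksquare$

\vspace{0.6em}
\noindent{\em Remark (the argument loses nothing):} Let $\Phi$ be the identity. The ratio~\eqref{eqn:ratio} depends on $z$ only through
\[ s^Tz=\frac12\sum_{i\in\cH}p_i^T\Big(u_i(z)-\sum_{j\in\cN_i\cap\cC}(z_{ij}-z_{ji})\Big), \]
which, for fixed $A$ and $B$, is a function of $F(z)=W(B,z)$. Data processing is then an equality, and the divergence is exactly $\norm{s}^2/(2\sigma^2)$. If the rows of $[\alpha_i-\beta_i]_{i\in\cH}$ lie in the eigenspace of $\muH$, then $p_i=(\alpha_i-\beta_i)/\muH$ and (c) is an equality too. Hence $\epsilon$ cannot be reduced for the worst-case view.

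\section{Numerical Example}
\label{sec:example}

The instance simulated in~\cite{source} can now be worked by hand. There $\cG$ is a triangle, $\cC=\{3\}$, $\sigma=1$, $A=[1,2,3]$ and $B=[2,1,3]$. Equation~\eqref{eqn:potential} is solved by $P=[-\frac12,\frac12]$, so the translation lowers $r_{12}$ by $\frac12$ and raises $r_{21}$ by $\frac12$. The worst-case divergence is $\norm{s}^2/2=0.25$, which is the value found in~\cite{source}.

A second instance shows why we use the electrical current rather than a spanning tree. Let $\cG_\cH$ be a triangle, so that $\muH=3$, and let the honest differences $\alpha_i-\beta_i$ be $1,-1,0$. Our construction gives $s_{12}=\frac13$ and $s_{13}=s_{32}=\frac16$, with $s_{ji}=-s_{ij}$. Thus $\norm{s}^2=\frac13$, meeting (c) exactly. An array that satisfies (b) and is supported on a spanning tree of $\cG_\cH$ has $|s_{ij}-s_{ji}|=1$ on some edge. Its squared norm is then at least $\frac12$, too large to give the theorem's constant.

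\section{Concluding Remarks}

We have derived the privacy guarantee of~\cite{source} from a single identity: to the adversary, input $A$ with randomness $r$ looks exactly like input $B$ with randomness $r+s$. The network enters only through the construction of $s$. Connectivity of the honest graph ensures that $s$ exists, and its algebraic connectivity bounds the length of $s$.

\begin{thebibliography}{10}

\bibitem{nedic}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' {\em IEEE Trans. Automatic Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{gade}
S.~Gade and N.~H. Vaidya, ``Private learning on networks,'' arXiv:1612.05236, 2016.

\bibitem{source}
N.~Gupta, S.~Gade, N.~Chopra, and N.~H. Vaidya, ``Preserving statistical privacy in distributed optimization,'' arXiv:2004.01312, 2020.

\bibitem{guptachopra}
N.~Gupta and N.~Chopra, ``Privacy of agents' costs in peer-to-peer distributed optimization,'' arXiv:1905.00733, 2019.

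\bibitem{sabater}
C.~Sabater, A.~Bellet, and J.~Ramon, ``An accurate, scalable and verifiable protocol for federated differentially private averaging,'' {\em Machine Learning}, vol.~111, 2022; arXiv:2006.07218.

\bibitem{allouah}
Y.~Allouah, A.~Koloskova, A.~El~Firdoussi, M.~Jaggi, and R.~Guerraoui, ``The privacy power of correlated noise in decentralized learning,'' in {\em Proc. ICML}, 2024; arXiv:2405.01031.

\bibitem{zhang}
D.~Zhang and D.~Kifer, ``LightDP: Towards automating differential privacy proofs,'' in {\em Proc. POPL}, 2017.

\bibitem{doyle}
P.~G. Doyle and J.~L. Snell, {\em Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\bibitem{godsil}
C.~Godsil and G.~Royle, {\em Algebraic Graph Theory}. Springer, 2001.

\bibitem{kl}
S.~Kullback and R.~A. Leibler, ``On information and sufficiency,'' {\em Ann. Math. Statist.}, vol.~22, no.~1, pp.~79--86, 1951.

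\end{thebibliography}

\end{document}
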